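# Fully-Connected Tensor Network Completion under Worst-Case Corruption and at Large Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

The robust tensor completion (RTC) problem asks for a low-rank tensor given a sample of its entries, some of which are grossly wrong. Liu, Zhao, Song, Zheng and Huang gave an exact recovery guarantee for RC-FCTN, their convex model built on the fully-connected tensor network (FCTN) decomposition. It covers a constant sampling rate and a small rate of randomly located errors. We strengthen this guarantee for the same model. Any rate of random errors below one half is allowed. An adversary who sees the sample may also corrupt a fraction of order $(\mu r)^{-2}$ of the observations in every slice, where $r$ and $\mu$ are the rank and incoherence of the balanced unfoldings. Such errors can destroy whole rows of every unfolding. For small $\mu r$ the required sampling rate has no logarithmic factor, and we prove that both conditions have optimal order. We then consider a nonconvex model and show that it recovers almost every tensor of a given FCTN rank from a number of corrupted entries within one logarithm of the degrees of freedom, even when all unfoldings have full rank.

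## 1 Introduction

Multiway data such as color videos often have missing entries, and gross errors among the entries that remain. The errors are seldom scattered at random. A dead pixel, for instance, is wrong in every channel of every frame. Robust tensor completion is the task of recovering a low-rank tensor $\mathcal X_0$ from
$$\mathcal P_\Omega(\mathcal O),\qquad \mathcal O=\mathcal X_0+\mathcal E_0, \tag{1.1}$$
where $\mathcal P_\Omega$ keeps the $m$ observed entries and $\mathcal E_0$ is sparse. We write $\rho$ for the observed fraction. In this introduction the tensor has $N\ge3$ modes of size $I$, and $\hat n=I^{\lfloor N/2\rfloor}$.

For an $n\times n$ matrix of rank $r$ and incoherence $\mu$, Candès et al. [3] proved exact recovery by convex optimization at a constant sampling rate. Li [4] lowered the rate to $\rho n\gtrsim\mu r\log^2n$; see also [5]. Without errors, Hariri [6] and Yan et al. [7] recently reached $\rho n\gtrsim\mu r\log n$, and this logarithm is necessary [8]. Worst-case errors can be corrected if they occupy a small fraction of each row and column [5, 9]. However, no matrix method can restore a row that has been entirely lost.

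Convex models for the Tucker and tensor ring ranks minimize a sum of nuclear norms of unfoldings, and their guarantees [10, 11] concern randomly located errors. Nonconvex Tucker methods tolerate errors that are sparse in every fiber [12] or every slice [13, 14], but their conditions involve the condition number. For error-free data, other relaxations need fewer samples than unfolding does [15, 16], and generic identifiability has been studied algebraically [17, 18].

The FCTN decomposition [2] joins every two of its $N$ cores by a bond. Liu et al. [1] proposed the convex model RC-FCTN, which penalizes all balanced unfoldings. Their main theorem [1, Theorem 2] asserts exact recovery when each observation is corrupted independently with a small probability $\gamma$ and
$$\mu r\le c\,\hat n/\log^2 I. \tag{1.2}$$
The sampling rate does not appear in (1.2), so it has to be regarded as fixed. Their argument applies [3] to each unfolding separately and therefore inherits the limitations of the matrix problem. Moreover, if all bonds have size $R$, their rank condition forces $R\le I^{1/\lceil N/2\rceil}$.

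We make three contributions.

(i) We prove that RC-FCTN is exact for every fixed $\gamma<1/2$ once $\rho\hat n\gtrsim\mu r\log I$. If $\mu r\le I^{1/3}/\mathrm{polylog}(I)$, then $\rho\hat n\gtrsim\mu r$ suffices. Recovery survives further errors, placed after the sample is seen, on a fraction $c/(\mu r)^2$ of the observations in every slice. No condition number is involved (Theorem 1). The main new tool is a pointwise inequality that couples different unfoldings.

(ii) We show that these conditions are sharp in the range where the logarithm is absent. RC-FCTN needs $\rho\hat n\gtrsim\mu r$, and no method tolerates a slice fraction $8/(\mu r)^2$. For large $\mu r$ the logarithm can be necessary (Theorem 2).

(iii) We prove that a nonconvex FCTN model recovers almost every tensor with bonds of size $R$ from $O(IR^{N-1}\log I)$ corrupted entries (Theorem 3). At a fixed sampling rate this permits $R$ of order $I/(\log I)^{1/(N-1)}$. Unlike (i), this result comes without an efficient algorithm.

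Section 2 collects notation and quoted results. Section 3 treats the convex model and Section 4 the nonconvex one. Section 5 concludes.

## 2 Preliminaries

Tensors have size $I_1\times\cdots\times I_N$ with $N\ge3$, and positions are written $e=(e_1,\dots,e_N)$. Put $D=\prod_kI_k$ and $I_*=\min_kI_k$. For $S\subseteq[N]$, put $D_S=\prod_{k\in S}I_k$ and $e_S=(e_k)_{k\in S}$. A *mode-$k$ slice* is a set $\{e:e_k=i\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, while $\|\cdot\|$ and $\|\cdot\|_*$ are the spectral and nuclear norms. The *mean* of a function of $e$ is its uniform average.

**Definition 1 (Balanced unfoldings).** The unfolding $\mathcal X_{[S]}$ is the matrix with rows indexed by $e_S$ and columns by $e_{S^c}$. The set $S$ is *balanced* if $|S|\in\{\lfloor N/2\rfloor,\lceil N/2\rceil\}$. The balanced sets form the family $\mathfrak B$. We put $\hat n=\min_{S\in\mathfrak B}D_S$ and $\bar n=\max_{S\in\mathfrak B}D_S=D/\hat n$.

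**Definition 2 (FCTN decomposition [2]).** Given bond sizes $R_{j,k}=R_{k,j}$, called the FCTN rank, the cores $\mathcal G_1,\dots,\mathcal G_N$ define
$$\mathrm{FCTN}(\{\mathcal G\}_{1:N})(e)=\sum_{(r_{j,k})_{j<k}}\ \prod_{k=1}^N\mathcal G_k\big(e_k,(r_{j,k})_{j\ne k}\big),\qquad r_{j,k}=r_{k,j}\in[R_{j,k}].$$

As in [1], the set $\Omega$ is uniform among sets of $m=\rho D$ positions. Each of its elements belongs to the random error set $\Gamma$ independently with probability $\gamma<1/2$. We put $\theta=1-2\gamma$.

The recovery proofs use the *Bernoulli model*, in which each position is observed independently with probability $\rho$. There $\Pr(|\Omega|=m)\ge1/(D+1)$, so returning to the original model multiplies a failure probability by at most $D+1$. "With high probability" (w.h.p.) means with failure probability $O(D^{-20})$.

We use two standard tail bounds. A binomial variable of mean $u$ is at least $x$ with probability at most $(\mathrm eu/x)^x$. Bernstein's inequality [21] concerns a sum $\mathbf Y$ of independent centered matrices with dimensions at most $D$ and norms at most $b$. If $\|\mathbb E\mathbf Y\mathbf Y^T\|$ and $\|\mathbb E\mathbf Y^T\mathbf Y\|$ are at most $\sigma^2$, then $\|\mathbf Y\|\le C(\sigma\sqrt{\log D}+b\log D)$ with probability at least $1-D^{-30}$.

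**Lemma 1 ([19, Theorem 2.1]).** *Let $\mathbf A$ be the adjacency matrix of a graph on $n$ vertices whose edges are independent, each with probability at most $d/n$. For $a\ge1$, the following holds with probability at least $1-n^{-a}$. If the edges incident to any set of at most $10n/d$ vertices are deleted, leaving maximum degree $d'$, then the new adjacency matrix satisfies $\|\mathbf A'-\mathbb E\mathbf A\|\le Ca^{3/2}(\sqrt d+\sqrt{d'})$.*

Let $\mathcal Z$ have independent uniform signs on $\Omega$ and zeros elsewhere. Symmetrization, the contraction principle [20, Theorem 4.12] and Jensen's inequality give the next lemma. For this approach to Lipschitz losses in matrix completion, see [22].

**Lemma 2.** *In the Bernoulli model, let $(\Omega',\rho')$ be $(\Omega,\rho)$ or $(\Gamma,\gamma\rho)$. Let $\mathcal K$ be a bounded set of tensors, let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and let $\Phi$ be nonnegative, convex and nondecreasing. Then*
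$$\mathbb E\,\Phi\Big(\sup_{\mathcal Y\in\mathcal K}\Big|\sum_{e\in\Omega'}\phi(\mathcal Y(e))-\rho'\sum_e\phi(\mathcal Y(e))\Big|\Big)\le\mathbb E\,\Phi\Big(4\sup_{\mathcal Y\in\mathcal K}|\langle\mathcal Z,\mathcal Y\rangle|\Big).$$

## 3 RC-FCTN model

The model of [1] is
$$\min_{\mathcal X,\mathcal E}\ \sum_{S\in\mathfrak B}\alpha_S\|\mathcal X_{[S]}\|_*+\lambda\|\mathcal E\|_1\quad\text{s.t.}\quad\mathcal P_\Omega(\mathcal X+\mathcal E)=\mathcal P_\Omega(\mathcal O). \tag{3.1}$$
The weights sum to one, and the weight of an unfolding is shared between $S$ and $S^c$. We assume $\alpha=\min_S\alpha_S>0$.

We first state the guarantee. We then derive a deterministic inequality, combine it with a sampling estimate, and finally prove lower bounds.

### 3.1 Incoherence conditions and exact recovery guarantee

Let $(\mathcal X_0)_{[S]}=\mathbf U_S\Sigma_S\mathbf V_S^T$ be a compact singular value decomposition (SVD), and let $P_S=\mathbf U_S\mathbf U_S^T$.

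**Definition 3 (Incoherence).** Let $1\le\nu\le\omega\le\nu^2$. The tensor $\mathcal X_0$ is *$(\nu,\omega)$-incoherent* if, for every $S\in\mathfrak B$,
$$\max_aP_S(a,a)\le\nu/D_S,\qquad\|\mathbf U_S\mathbf V_S^T\|_\infty\le\sqrt{\omega/D}. \tag{3.2}$$

With $\nu=\omega=\mu r$, these are the conditions of [3] for each unfolding. The proof in [1] uses its conditions on the cores only to reach these matrix conditions, so we assume them directly. For unequal mode sizes our parameters refer to the worst unfolding. The first condition always implies the second with $\omega=\nu^2$.

**Definition 4 (Slice sparsity).** Put $m_k=m/I_k$. A set $\Xi\subseteq\Omega$ is *$\tau$-sparse* if it has at most $\tau m_k$ elements in each mode-$k$ slice, for every $k$.

**Theorem 1.** *There are $C_0,c_0>0$, depending only on $N$ and $\alpha$, with the following property. Let $\mathcal X_0$ be $(\nu,\omega)$-incoherent. Put*
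$$L=\begin{cases}1,&I_*\ge(\nu/\theta)^3\log^8D,\\ \log D,&\text{otherwise},\end{cases}\qquad\tau=\frac{c_0\theta^2}{\nu^2},\qquad\lambda=\frac{3\sqrt\omega}{\theta\rho\sqrt D},$$
*and suppose that*
$$\rho\hat n\ge C_0\,\theta^{-2}(\omega+\nu L). \tag{3.3}$$
*With probability at least $1-D^{-10}$, the following holds simultaneously for every $\tau$-sparse $\Xi\subseteq\Omega$ and every $\mathcal E_0$ supported on $\Gamma\cup\Xi$.*

*If $\mathcal O=\mathcal X_0+\mathcal E_0$, then $(\mathcal X_0,\mathcal E_0)$ is the unique solution of (3.1). If $\mathcal O=\mathcal X_0+\mathcal E_0+\mathcal W$ for an arbitrary tensor $\mathcal W$, then every solution satisfies*
$$\frac1D\|\mathcal X-\mathcal X_0\|_1\le\frac6\theta\cdot\frac1m\|\mathcal P_\Omega\mathcal W\|_1. \tag{3.4}$$

To see what slice sparsity permits, take $\rho=1$. For $|S|\ge2$, a whole row of the $S$-unfolding occupies at most a fraction $1/I_*$ of any slice. For fixed $\nu$ and large dimensions, $\Xi$ can therefore contain a complete row or column of every balanced unfolding. None of the associated matrix problems then has an identifiable solution. In a video, $\Xi$ can consist of dead pixels filling a fraction $\tau$ of each image row and column.

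Below, $C$ denotes constants depending only on $N$ and $\alpha$. Put $d=\rho\hat n$ and $\bar d=\rho\bar n$. Then
$$m=d\bar n=\bar d\hat n,\qquad m_k\ge dI_*.$$
The last inequality holds because some balanced set contains $k$ and another mode. By (3.3), both $d$ and $D$ may be taken large.

Let $P_S$ act on the modes in $S$, and define the orthogonal projectors
$$\Pi_S=(\mathrm{Id}-P_S)(\mathrm{Id}-P_{S^c}),\qquad T_S=\mathrm{Id}-\Pi_S.$$
We measure perturbations by the norm
$$\|\mathcal H\|_\diamond=\|\mathcal H\|_1+\sqrt{D/\omega}\sum_{S\in\mathfrak B}\|(\Pi_S\mathcal H)_{[S]}\|_*.$$

### 3.2 Coupling the balanced unfoldings

The first lemma is a discrete intermediate-value argument, of a kind also used in fair division [23].

**Lemma 3.** *Let $\mathfrak F\subset\mathfrak B$ contain exactly one of $S,S^c$ for each balanced $S$. Then there are $S,S'\in\mathfrak F$ and balanced sets $A\supseteq S$, $A'\supseteq S'$ with $|A\cap A'|=1$.*

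**Proof.** Walk through balanced sets from a member of $\mathfrak F$ to its complement. For even $N$, each step exchanges one element. For odd $N$, each step adds or deletes one element. Some step leads from a set $S\in\mathfrak F$ to a set outside $\mathfrak F$, whose complement $S'$ is then in $\mathfrak F$.

If this step removes $k$, then $S\cap S'=\{k\}$. If it only adds $k$, then $S$ and $S'$ are disjoint, have size $(N-1)/2$, and avoid $k$. In that case add $k$ to both. ∎

Let $A,A'\in\mathfrak B$ with $A\cap A'=\{k\}$. A *rectangle* is a set
$$Q=\{e:\ e_k=i,\ e_{A\setminus k}\in U,\ e_{A'\setminus k}\in U'\}.$$
We associate with it the densities $u=|U|/D_{A\setminus k}$ and $u'=|U'|/D_{A'\setminus k}$, and the size $s=|U|+|U'|$. Since $\bar n/I_k=m_k/d$,
$$\rho|Q|=m_kuu',\qquad s\le m_k(u+u')/d. \tag{3.5}$$
A *slice function* is a tensor of the form $t(e)=\sum_kt_k(e_k)$ with all $t_k\ge0$.

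**Lemma 4.** *Let $\|\mathcal H\|_\diamond\le1$.*

*(a) For every $\tau>0$ there is a slice function $t$ with*
$$\tau\|t\|_1+\|(|\mathcal H|-t)_+\|_1\le C\nu\sqrt\tau.$$

*(b) If $|\Xi\cap Q|\le\zeta m_k(u+u')$ for every rectangle $Q$, then $\|\mathcal P_\Xi\mathcal H\|_1\le C\nu\zeta\rho$.*

**Proof.** For each pair $\{S,S^c\}$ write
$$\mathcal H=P_S\mathcal H+P_{S^c}\mathcal H+\mathcal Y,\qquad\mathcal Y=\Pi_S\mathcal H-P_SP_{S^c}\mathcal H.$$
All entries of $P_S$ have modulus at most $\nu/D_S$. Hence $|P_S\mathcal H|$ is at most $\nu/D$ times a function of $e_{S^c}$ with mean $\|\mathcal H\|_1\le1$. The same holds with $S$ and $S^c$ exchanged.

The operator $P_SP_{S^c}$ sends a coordinate tensor to a matrix of nuclear norm at most $\nu/\sqrt D$. Since $\sqrt\omega\le\nu$, we get $\|\mathcal Y_{[S]}\|_*\le\nu/\sqrt D$. The SVD and Cauchy–Schwarz give
$$|\mathcal Y_{[S]}(a,b)|\le\sqrt{x_ay_b}\le\frac{D_Sx_a+D_{S^c}y_b}{2\sqrt D},$$
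where $x,y\ge0$ and $\sum_ax_a=\sum_by_b=\|\mathcal Y_{[S]}\|_*$. Altogether,
$$|\mathcal H(e)|\le\frac\nu D\big(f_S(e_S)+f_{S^c}(e_{S^c})\big),$$
where $f_S,f_{S^c}\ge0$ have mean at most $2$.

At a given position $e$, select from each pair $\{S,S^c\}$ a side on which $f$ is larger. Applying Lemma 3 to the selected sides gives
$$|\mathcal H|\le\frac{2\nu}D\sum\min(f,f'). \tag{3.6}$$
The sum runs over the at most $C$ possible choices of $(S,S',A,A')$. In each term, $f=f_S$ depends only on $e_A$, and $f'=f_{S'}$ depends only on $e_{A'}$, where $A\cap A'=\{k\}$.

(a) Fix one term, and let $a(i)$ be the mean of $f+f'$ on the slice $e_k=i$. On this slice $f$ and $f'$ depend on disjoint sets of coordinates. Thus the mean of $\min(f,f')^2\le ff'$ on the slice is at most $a(i)^2$. Since $(x-z)_+\le x^2/z$ for $z>0$, the slice mean of
$$\big(\min(f,f')-a(i)/\sqrt\tau\big)_+$$
is at most $\sqrt\tau\,a(i)$. Take $t=\frac{2\nu}{D\sqrt\tau}\sum a(e_k)$, summed over the terms of (3.6). Each function $a$ has mean at most $4$, which proves (a).

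(b) On the slice $e_k=i$, the set $\{f>z,\ f'>z\}$ is a rectangle. Integrating the hypothesis over $z>0$ bounds the sum of $\min(f,f')$ over the part of $\Xi$ in this slice by $\zeta m_ka(i)$. Summing over $i$ gives at most $4\zeta m$. Now use (3.6). ∎

### 3.3 Sampling estimate and proof of Theorem 1

**Lemma 5.** *In the Bernoulli model, under (3.3), w.h.p.*
$$\sup_{\|\mathcal H\|_\diamond\le1}|\langle\mathcal Z,\mathcal H\rangle|\le C\rho\sqrt{(\omega+\nu L)/d}.$$

**Proof.** Fix $S$ with $|S|=\lfloor N/2\rfloor$. Following the trimming idea of [24], call a row or column of the $S$-unfolding *heavy* if it contains more than $50\bar d$ observations. Let $\Xi_0$ be the set of observations in heavy lines, and let $\mathcal Z_0$ be $\mathcal Z$ with these entries set to zero. Then
$$|\langle\mathcal Z,\mathcal H\rangle|\le\|\mathcal P_{\Xi_0}\mathcal H\|_1+|\langle\mathcal Z_0,\Pi_S\mathcal H\rangle|+|\langle\mathcal Z_0,T_S\mathcal H\rangle|.$$
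We bound the three terms in turn.

*Step 1: heavy lines.* Even conditionally on one of its entries being observed, a line is heavy with probability at most $\mathrm e^{-100\bar d}$. If $\bar d\ge\log D$, then $\Xi_0$ is empty w.h.p.

Suppose $\bar d<\log D$. By (3.3) we are in the case $L=1$. W.h.p. no line contains more than $50\log D$ observations. Fix a mode-$k$ slice, and count its observations that lie in heavy rows with at most $50\log D$ observations. The contributions of different rows are independent and bounded by $50\log D$. Their total mean is at most $m_k\mathrm e^{-100\bar d}$. The same is true for columns. By Bernstein's inequality and $m_k\ge d\log^8D$, w.h.p. every mode-$k$ slice contains at most
$$4m_k\mathrm e^{-100\bar d}+C\log^2D\le m_k/\bar d^{\,4} \tag{3.7}$$
elements of $\Xi_0$.

We claim that w.h.p. $|\Xi_0\cap Q|\le Ks$ for all rectangles, where $K$ depends only on $N$. For $s\ge m_k/\bar d^{\,4}$ this follows from (3.7). For smaller $s$, use $D_{A\setminus k},D_{A'\setminus k}\ge m_k/\bar d$ to obtain
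$$\mathbb E|\Omega\cap Q|\le s^2\bar d^{\,2}/m_k\le s\sqrt{s/m_k}.$$
Hence $\Pr(|\Omega\cap Q|\ge Ks)\le(s/m_k)^{Ks/2}$. For a given slice and given $A,A'$, there are at most $(\mathrm em_k/s)^s\le(m_k/s)^{2s}$ rectangles of size $s$. The function $(s/m_k)^s$ decreases on the present range, so the total failure probability for mode $k$ is at most $CDm_k^{3-K/2}$.

Finally,
$$\max_jI_j/I_*\le\bar n/\hat n=\bar d/d\le\log D\le I_*,$$
so $D\le I_*^{2N}\le m_k^{2N}$. A large $K$ proves the claim. By (3.5) and Lemma 4(b),
$$\|\mathcal P_{\Xi_0}\mathcal H\|_1\le C\rho\nu/d.$$

*Step 2: the normal component.* By (3.7), the number of heavy lines is at most $2|\Xi_0|/(50\bar d)\le\hat n/\bar d$. The positive and the negative entries of $\mathcal Z_{[S]}$ define two bipartite random graphs with edge probability $\rho/2$. Pad them to $2\bar n$ vertices and apply Lemma 1 to each, deleting the heavy lines. Their expectations cancel, so w.h.p. $\|(\mathcal Z_0)_{[S]}\|\le C\sqrt{\bar d}$. Therefore
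$$|\langle\mathcal Z_0,\Pi_S\mathcal H\rangle|\le C\sqrt{\bar d\omega/D}=C\rho\sqrt{\omega/d}.$$

*Step 3: the tangent component.* The set $\Xi_0$ depends only on $\Omega$, so $2\mathcal Z_0-\mathcal Z$ has the same law as $\mathcal Z$. It therefore suffices to bound $\sup_{\mathcal H}|\langle\mathcal Z,T_S\mathcal H\rangle|$.

The projector $T_S\preceq P_S+P_{S^c}$ has diagonal entries at most $2\nu/\hat n$. The same bound then holds for the moduli of all its entries and for the squared norms of its rows. If $L=\log D$, Bernstein's inequality gives $\|T_S\mathcal Z\|_\infty\le C\rho\sqrt{\nu L/d}$ w.h.p., and we are done.

Suppose $L=1$. Choose $S'\notin\{S,S^c\}$ of size $\lfloor N/2\rfloor$. For $A\in\{S,S^c\}$ and $B\in\{S',S'^c\}$ we have $|A\cup B|>\lfloor N/2\rfloor$, and hence
$$D_{A\cup B}\ge\hat nI_*. \tag{3.8}$$
Write
$$\langle\mathcal Z,T_S\mathcal H\rangle=\langle T_S\mathcal Z,\Pi_{S'}\mathcal H\rangle+\langle T_{S'}T_S\mathcal Z,\mathcal H\rangle. \tag{3.9}$$

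The matrix $\mathbf Y=(T_S\mathcal Z)_{[B]}$ is a sum of independent terms of norm at most $\sqrt{2\nu/\hat n}$. Moreover, $\mathbb E\mathbf Y\mathbf Y^T$ is $\rho$ times the partial trace of $T_S$ over the modes in $B^c$. The corresponding partial trace of $P_A\otimes\mathrm{Id}$ has norm at most
$$D_{(A\cup B)^c}\operatorname{tr}P_A\le\nu\bar n/I_*.$$
The two choices of $B$ give the two variance parameters. Since $I_*\ge\nu\log^2D$, Bernstein's inequality yields $\|(T_S\mathcal Z)_{[S']}\|\le C\sqrt{\bar d}$ w.h.p. The first term of (3.9) is thus at most $C\rho\sqrt{\omega/d}$ in modulus.

Let $J_A$ be the operator that averages over the modes in $A$, so that $J_AJ_B=J_{A\cup B}$. Entrywise,
$$|T_S|\le\nu J_S+\nu J_{S^c}+\nu^2J_{[N]}.$$
By (3.8) and $D\ge\hat nI_*^2$, the entries of $T_{S'}T_S$ have modulus at most
$$\frac{4\nu^2}{\hat nI_*}+\frac{5\nu^4}D\le b:=\frac{9\nu^2}{\hat nI_*}.$$
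By Cauchy–Schwarz the absolute row sums of $P_A$ are at most $\sqrt\nu$, so those of $T_{S'}T_S$ are at most $9\nu^2$. Using $I_*\ge\nu^3\log D$, we conclude that w.h.p.
$$\|T_{S'}T_S\mathcal Z\|_\infty\le C\big(\sqrt{\rho\nu^2b\log D}+b\log D\big)\le C\rho\sqrt{\nu/d}.$$
This bounds the second term of (3.9). ∎

**Proof of Theorem 1.** We first establish two uniform sampling inequalities and then compare objective values. Work in the Bernoulli model and put $\varepsilon=\alpha\theta/9$. We choose $c_0$ small first and $C_0$ large afterwards.

*Step 1: the random sets.* If $L=\log D$, let $\mathcal K$ be the unit ball of $\|\cdot\|_\diamond$. If $L=1$, let $\mathcal K$ consist of all $\mathcal H-t$, where $\|\mathcal H\|_\diamond\le1$ and $t$ is a slice function with $\|t\|_1\le C\nu/\sqrt\tau$, as in Lemma 4(a).

In the latter case, w.h.p. the mean of $\mathcal Z$ on every slice has modulus at most $C\rho\sqrt{\log D/(dI_*)}$. Since $I_*\ge\nu^3\theta^{-2}\log D$,
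$$|\langle\mathcal Z,t\rangle|\le Cc_0^{-1/2}\rho\sqrt{\nu/d}.$$
In both cases, Lemma 5 and (3.3) now give $\sup_{\mathcal K}|\langle\mathcal Z,\mathcal Y\rangle|\le\varepsilon\rho/32$ w.h.p.

This supremum never exceeds $\sup_{\mathcal K}\|\mathcal Y\|_1\le Cc_0^{-1/2}\nu^2/\theta$, which is at most $\varepsilon\rho D$ by (3.3). Apply Lemma 2 with $\Phi(x)=(x-\varepsilon\rho/8)_+$, followed by Markov's inequality. With probability $1-O(D^{-19})$,
$$\sup_{\mathcal Y\in\mathcal K}\Big|\sum_{e\in\Omega'}\phi(\mathcal Y(e))-\rho'\sum_e\phi(\mathcal Y(e))\Big|\le\frac{\varepsilon\rho}4 \tag{3.10}$$
for both $\Omega'\in\{\Omega,\Gamma\}$ and both $\phi(x)\in\{|x|,x_+\}$.

*Step 2: the adversarial set.* We claim that
$$\|\mathcal P_\Xi\mathcal H\|_1\le\varepsilon\rho\|\mathcal H\|_\diamond\quad\text{for all }\mathcal H\text{ and all }\tau\text{-sparse }\Xi\subseteq\Omega. \tag{3.11}$$
Normalize $\|\mathcal H\|_\diamond=1$.

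If $L=1$, take $t$ from Lemma 4(a). Since $(|\mathcal H|-t)_+=(\mathcal H-t)_++(-\mathcal H-t)_+$, (3.10) gives
$$\begin{aligned}\|\mathcal P_\Xi\mathcal H\|_1&\le\|\mathcal P_\Xi t\|_1+\|\mathcal P_\Omega(|\mathcal H|-t)_+\|_1\\&\le\rho\tau\|t\|_1+\rho\|(|\mathcal H|-t)_+\|_1+\varepsilon\rho/2\\&\le C\rho\nu\sqrt\tau+\varepsilon\rho/2\le\varepsilon\rho.\end{aligned}$$

If $L=\log D$, note that there are at most $CD(2D)^s$ rectangles of size $s$. By the binomial tail bound, w.h.p. all rectangles satisfy $|\Omega\cap Q|\le6m_kuu'+Cs\log D$. Also $|\Xi\cap Q|\le\tau m_k$. Since $\min(\tau,6uu')\le2\sqrt\tau(u+u')$, (3.5) yields
$$|\Xi\cap Q|\le C\big(\sqrt\tau+d^{-1}\log D\big)m_k(u+u').$$
Lemma 4(b) and (3.3) give (3.11).

*Step 3: the objective.* A solution of (3.1) has $\mathcal E=\mathcal P_\Omega(\mathcal O-\mathcal X)$. Let $\Psi(\mathcal X)$ be the resulting objective when $\mathcal W=0$, and let $\mathcal H=\mathcal X-\mathcal X_0$. The subgradient inequality for the nuclear norm and (3.2) give
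$$\|\mathcal X_{[S]}\|_*-\|(\mathcal X_0)_{[S]}\|_*\ge\|(\Pi_S\mathcal H)_{[S]}\|_*-\sqrt{\omega/D}\,\|\mathcal H\|_1.$$
By (3.10) and (3.11),
$$\begin{aligned}\|\mathcal P_\Omega(\mathcal E_0-\mathcal H)\|_1-\|\mathcal E_0\|_1&\ge\|\mathcal P_\Omega\mathcal H\|_1-2\|\mathcal P_\Gamma\mathcal H\|_1-2\|\mathcal P_\Xi\mathcal H\|_1\\&\ge\rho\big(\theta\|\mathcal H\|_1-3\varepsilon\|\mathcal H\|_\diamond\big).\end{aligned}$$
Inserting the values of $\lambda$ and $\varepsilon$, we obtain
$$\Psi(\mathcal X)-\Psi(\mathcal X_0)\ge(2-\alpha)\sqrt{\omega/D}\,\|\mathcal H\|_1\ge\sqrt{\omega/D}\,\|\mathcal H\|_1.$$
This proves uniqueness. Adding $\mathcal W$ changes each objective value by at most $\lambda\|\mathcal P_\Omega\mathcal W\|_1$, which gives (3.4). Conditioning on $|\Omega|=m$ leaves a failure probability $O(D^{-18})\le D^{-10}$. ∎

For $\rho=1$ and $\gamma=0$, (3.10) is trivial and (3.11) follows directly from Lemma 4(a). The guarantee is then deterministic and does not need (3.3).

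### 3.4 Sharpness of the conditions

**Theorem 2.** *Let all modes have size $I$, let $q$ be a power of $4$ dividing $I$, and put $\nu=2q$. There is a $(\nu,\nu)$-incoherent tensor $\mathcal X_0$ with the following properties.*

*(a) If $\rho\hat n<\alpha^2\nu/2$, then (3.1) does not recover $\mathcal X_0$, whatever $\Omega$ and $\lambda$ are.*

*(b) Suppose $m\ge6q^2I\log(NI)$. With probability at least $1-1/(NI)$, an $8\nu^{-2}$-sparse corruption turns the observations of $\mathcal X_0$ into those of another fixed $(\nu,\nu)$-incoherent tensor with the same FCTN rank.*

*(c) Suppose $N=4$, $q=I$ and $\rho\hat n\le\frac12\nu\log I$. With probability tending to one as $I\to\infty$, another $(\nu,\nu)$-incoherent tensor with the same FCTN rank agrees with $\mathcal X_0$ on $\Omega$.*

**Proof.** Let $V$ be the binary vector space with $q$ elements, and let $\varphi:[I]\to V$ take every value equally often. For $\chi(a)=(-1)^{a_1a_2+a_3a_4+\cdots}$, the matrix $(\chi(a+b))_{a,b\in V}$ is a Hadamard matrix. Put
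$$\mathcal X_0(e)=\chi\big(\varphi(e_1)+\varphi(e_2)+\varphi(e_3)\big).$$
An unfolding that splits the first three modes is this Hadamard matrix with all rows repeated equally often, and likewise all columns. It has $q$ equal singular values and nuclear norm $\sqrt{qD}$. Every other unfolding is a sign matrix of rank one. Thus $\mathcal X_0$ is $(q,q)$-incoherent.

(a) Replacing $\mathcal X_0$ by $\mathcal P_\Omega\mathcal X_0$ preserves feasibility. Each balanced unfolding of the latter has nuclear norm at most $\sqrt{\hat nm}<\alpha\sqrt{qD}$, so the objective decreases.

(b) A *block* is a set on which $\varphi(e_1),\varphi(e_2),\varphi(e_3)$ are fixed. Add a small constant to $\mathcal X_0$ on one block. Both tensors have an FCTN decomposition with $R_{1,2}=R_{1,3}=q$ and all other bonds of size one. The ranks of the unfoldings do not change, so by continuity the new tensor is $(2q,2q)$-incoherent.

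A block occupies at most a fraction $q^{-2}$ of any slice. By the hypergeometric Chernoff bound, a given slice contains more than $2m/(q^2I)$ observations from the block with probability at most $\exp(-m/(3q^2I))\le(NI)^{-2}$. There are $NI$ slices.

(c) The blocks are now $I^3$ disjoint fibers of length $I$, and $\rho\le(\log I)/I$. The expected number of unobserved blocks is at least $I^{2-o(1)}$. These events are negatively correlated, so by Chebyshev's inequality some block is unobserved with probability tending to one. Perturb that block as in (b). ∎

The sample size required in (b) is implied by (3.3) when $L=1$. In that range, for fixed $\gamma$, the sampling condition of Theorem 1 has optimal order for RC-FCTN, and its corruption fraction has optimal order among all methods.

## 4 RNC-FCTN model

Theorem 1 still requires unfoldings of low rank. To go further, we optimize over the cores, as the nonconvex model RNC-FCTN of [1] does. We replace its penalty by the number of mismatched observations:
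$$\min_{\{\mathcal F\}_{1:N}}\ \big\|\mathcal P_\Omega\big(\mathcal O-\mathrm{FCTN}(\{\mathcal F\}_{1:N})\big)\big\|_0. \tag{4.1}$$
The FCTN rank is fixed and known.

### 4.1 Exact recovery guarantee at arbitrary FCTN rank

Each entry of an FCTN tensor is a polynomial $x_e$ of degree $N$ in the core entries. Let $\Delta$ be the transcendence degree of the family $(x_e)$. This is the number of degrees of freedom, and
$$\Delta\le\sum_kI_k\prod_{j\ne k}R_{j,k}.$$

**Theorem 3.** *Fix any FCTN rank. For all real cores outside a proper algebraic subset, $\mathcal X_0=\mathrm{FCTN}(\{\mathcal G\}_{1:N})$ has the following property. If*
$$m\ge256\,\theta^{-2}\,\Delta\log_2(2N)\log D, \tag{4.2}$$
*then with probability at least $1-D^{-10}$, for every $\mathcal E_0$ supported on $\Gamma$, every solution of (4.1) with $\mathcal O=\mathcal X_0+\mathcal E_0$ satisfies $\mathrm{FCTN}(\{\mathcal F\}_{1:N})=\mathcal X_0$.*

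Fewer than $\Delta$ entries leave a continuum of completions of a generic tensor. For fixed $N$ and $\gamma$, (4.2) is therefore optimal up to the factor $\log D$. With equal sizes and bonds, $\Delta\le NIR^{N-1}$, which gives the range stated in the introduction.

### 4.2 Proof of the guarantee

For a set $F$ of positions, let $\mathrm{cl}(F)$ consist of the positions $e$ with $x_e\in\mathbb R(x_f:f\in F)$. Call $F$ *closed* if $\mathrm{cl}(F)=F$. A sequence $e^1,\dots,e^l$ is *free over $F$* if $e^i\notin\mathrm{cl}(F\cup\{e^1,\dots,e^{i-1}\})$ for every $i$. Let $\kappa(F)$ be the greatest length of such a sequence, and put $h=\lfloor\Delta\log_2(2N)\rfloor$. By (4.2), $h\le D$.

We bound $\kappa$, use this bound to count closed sets, and finish with a union bound.

**Lemma 6.** *Every closed set $F$ satisfies $\kappa(F)\le h$ and $\kappa(F)\le4h|F^c|/D$.*

**Proof.** A sequence free over $F$ is also free over $\emptyset$. For such a sequence, put $K_i=\mathbb R(x_{e^1},\dots,x_{e^i})$. At most $\Delta$ of the extensions $K_i/K_{i-1}$ are transcendental. Complete their generators, using core variables, to a transcendence basis $B$ of the field $K$ of rational functions in all core variables. By Bézout's inequality, $[K:\mathbb R(B)]$ is at most the product of the degrees of the members of $B$, hence at most $N^\Delta$.

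Suppose $K_i/K_{i-1}$ is algebraic. The extension $K_{i-1}(B)/K_{i-1}$ is purely transcendental, so it does not contain $x_{e^i}$. Thus $[K_i(B):K_{i-1}(B)]\ge2$. There are consequently at most $\Delta\log_2N$ algebraic steps. This proves $\kappa(F)\le h$.

For the second bound, assume $\beta=|F^c|/D>0$. Permuting the indices within each mode permutes the core variables. These permutations therefore preserve closure, and they act transitively on positions. Take $l=\lfloor1/(2\beta)\rfloor+1$ independent uniform permutations $\pi_1,\dots,\pi_l$ of this kind, and a longest sequence $(e^i)$ free over $F$.

Retain $\pi_j(e^i)$ if it belongs to $\pi_{j'}(F)$ for every $j'>j$. Each element is retained with probability at least $1-(l-1)\beta\ge1/2$. Order the retained elements lexicographically by $(j,i)$. The predecessors of $\pi_j(e^i)$ lie in $\pi_j(F\cup\{e^1,\dots,e^{i-1}\})$, so the resulting sequence is free over $\emptyset$. Taking expectations gives $l\kappa(F)/2\le h$, and hence $\kappa(F)\le4h\beta$. ∎

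The next proof adapts the random contraction argument for counting small cuts [25], which Quanrud [26] extended to submodular functions. Here Lemma 6 takes the place of submodularity.

**Lemma 7.** *For each integer $a\ge1$, at most $D^{3a}$ closed sets $A$ satisfy $|A^c|\le aD/(4h)$.*

**Proof.** Start from $F=\mathrm{cl}(\emptyset)$. While $\kappa(F)>a$, choose $e$ uniformly from $F^c$ and replace $F$ by $\mathrm{cl}(F\cup\{e\})$. Each step lowers $\kappa(F)$ by at least one.

Fix one of the sets $A$. As long as $F\subseteq A$, Lemma 6 shows that the next choice falls outside $A$ with probability $|A^c|/|F^c|\le a/\kappa(F)$. The final $F$ is therefore contained in $A$ with probability at least
$$\prod_{a<j\le h}(1-a/j)\ge h^{-a}.$$
Every closed set containing the final $F$ is the closure of $F$ and at most $a$ further positions. There are at most $(D+1)^a$ such sets. The number of sets $A$ is thus at most $h^a(D+1)^a\le D^{3a}$. ∎

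**Proof of Theorem 3.** For each pair $(F,e)$ with $e\in\mathrm{cl}(F)$, fix a polynomial identity $q(x_F)x_e=p(x_F)$ with $q(x_F)\not\equiv0$. Exclude the cores at which one of these finitely many polynomials $q(x_F)$ vanishes.

Let $\mathcal X\ne\mathcal X_0$ be any tensor admissible in (4.1), and let $A$ be the set of positions where the two agree. The identities hold for both tensors, and $q(x_A)$ takes the same nonzero value at both. Hence $A$ is closed.

Put $w_e=1$ on $\Omega\setminus\Gamma$, $w_e=-1$ on $\Gamma$, and $w_e=0$ elsewhere. Whatever the values of $\mathcal E_0$, the objective at $\mathcal X$ exceeds that at $\mathcal X_0$ by at least $\sum_{e\notin A}w_e$. In the Bernoulli model, the exponential Markov inequality gives
$$\Pr\Big(\sum_{e\notin A}w_e\le0\Big)\le\big(1-\rho+\rho\sqrt{1-\theta^2}\big)^{|A^c|}\le\exp(-\rho\theta^2|A^c|/2).$$

Let $a=\lceil4h|A^c|/D\rceil$. Lemma 6 gives $4h|A^c|/D\ge\kappa(A)\ge1$, so $|A^c|\ge aD/(8h)$. By (4.2), the last probability is at most $D^{-16a}$. Lemma 7 bounds the total failure probability by
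$$\sum_{a\ge1}D^{-13a}\le2D^{-13}.$$
Conditioning on $|\Omega|=m$ completes the proof. ∎

## 5 Conclusion

The balanced unfoldings in RC-FCTN correct errors together that none of them can correct alone. Using this, we extended the guarantee of [1] to every random error rate below one half and to adaptive worst-case errors in every slice. For small $\mu r$, the sampling rate has optimal order for the model and the tolerated fraction has optimal order for any method. We also showed that generic FCTN tensors remain exactly recoverable from corrupted entries at ranks far beyond the reach of unfoldings. Two questions remain open: the precise rank at which the logarithm in (3.3) becomes necessary, and whether recovery in the range of Theorem 3 is possible in polynomial time.
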